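# Active Learning under Probabilistic Lipschitzness

Claude

*Autonomous unpublished manuscript*

### Label complexity for every marginal, and the value of interaction

## Abstract

We introduce the *flip number* $\mathfrak s$ of a marginal distribution and show that it governs active learning under Probabilistic Lipschitzness (PL). Every active learner needs $\Omega(\mathfrak s)$ labels. On $[0,1]^d$, a learner with $r$ rounds of queries needs only $\mathfrak s^{1+1/r}$ labels, and this exponent is optimal for every $r$. Logarithmically many rounds therefore attain the lower bound. This holds for every marginal if the PL function is concave, and for all PL functions if the lower bound may delete one percent of the mass. In every metric space, $\mathfrak s^2$ queries chosen in advance suffice. If PL is weakened to a bound on the mean heterogeneity of neighborhoods, $\mathfrak s$ such queries suffice. The upper bounds hold up to logarithmic factors in the number of labels, the accuracy and the PL function.

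## 1 Introduction

Probabilistic Lipschitzness (Urner et al. [2011]) formalizes the cluster assumption by bounding the mass of points that are close to the opposite label. Urner and Ben-David [2013] put it forward as an explanation of why unlabeled data and active queries save labels. Their evidence for active learning is a set of upper bounds for one procedure, PLAL (Urner et al. [2013]), in the worst case over all marginals. However, PL relates the labels to the marginal, and an active learner sees the marginal before it asks for a label. One would like to know how many labels are needed for *the marginal at hand*, and how much of the saving comes from reacting to earlier answers.

We address both questions with one combinatorial parameter. In Euclidean space, it determines the label complexity marginal by marginal, and it yields the optimal trade-off between labels and rounds. In arbitrary metric spaces, it shows that interaction can reduce the number of labels to its square root at best. Urner and Ben-David [2013] close by asking whether their results survive when PL is replaced by a condition on the heterogeneity of neighborhoods. For mean heterogeneity, we characterize the active label complexity for every marginal and find that the benefit of interaction disappears.

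Learners that descend a cluster tree go back to Dasgupta and Hsu [2008]. Urner et al. [2013] and Kpotufe et al. [2015] give upper bounds for them under PL and related conditions. Castro et al. [2005] study multi-stage sampling for piecewise constant regression under the uniform measure. In the plane, their two-stage rate has the exponent $3/2$ that appears below for $r=2$. General bounds through the splitting index (Dasgupta [2005]) or the star number (Hanneke and Yang [2015]) can leave a gap as large as the dimension of the class. Under PL, that gap can be as large as the label complexity itself. We are not aware of earlier matching bounds for arbitrary marginals.

On a finite domain, mean heterogeneity is the size of a cut in a weighted graph. Guillory and Bilmes [2009] proposed an objective for selecting queries in this setting, which John et al. [2026] approximate. Cesa-Bianchi et al. [2010] find query sets for trees that are optimal up to constants. Dasarathy et al. [2015] give an adaptive algorithm that exploits a further assumption, namely that the cut edges are clustered. Our result applies to every graph, compares with all adaptive learners, and does not depend on the number of vertices.

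**Notation** Let $\mu$ be a Borel probability measure, the *marginal*, on a separable metric space $\mathcal X$. We write $\mu_A=\mu(\cdot\mid A)$, and $B(x,\lambda)$ for an open ball. Labelings $l:\mathcal X\to\{0,1\}$ are deterministic and Borel, and we identify them with the sets $l^{-1}(1)$. The error of a hypothesis $h$ is $\mu(h\ne l)$.

A learner knows $\mu$, which may be the uniform distribution on an unlabeled pool, and may randomize. An *$r$-round* learner submits $r$ batches of label queries, each of which may depend on the answers to earlier batches. We let $Q_r(\mu,\mathcal F,\epsilon)$ be the least number of queries with which such a learner has expected error at most $\epsilon$ on every $l\in\mathcal F$. We write $Q$ if the number of rounds is unrestricted. Our lower bounds allow queries at arbitrary points. Our learners only query random points from conditional distributions $\mu_A$.

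## 2 The flip number

**Motivation** There are two familiar obstacles to active learning. There may be $N$ regions that can be labeled independently, so that each has to be queried. Or there may be $N$ regions of which any single one can differ from the rest, so that the learner has to search for it. The flip number accounts for these two obstacles and for all cases in between.

**Definition** We first recall PL for deterministic labels.

**Definition 1** (Probabilistic Lipschitzness). A point $x$ is a *$\lambda$-boundary point* of $l$ if $B(x,\lambda)$ contains a positive mass of points whose label is not $l(x)$. Let $\phi_l(\lambda)$ be the mass of the $\lambda$-boundary points. The class $\mathcal F_\phi$ consists of all $l$ with $\phi_l(\lambda)\le\phi(\lambda)$ for all $\lambda>0$.

**Definition 2** (Flip number). The *flip number* $\mathfrak s(\mu,\mathcal F,\epsilon)$ is the supremum of all $N$ for which there are an integer $1\le t\le N$ and disjoint sets $P_1,\dots,P_N$ such that

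- $\mu(P_i)\ge\epsilon/t$ for every $i$, and
- every union of at most $t$ of the sets belongs to $\mathcal F$.

It is $0$ if there is no such $N$.

The case $t=N$ is shattering, and the case $t=1$ is a distribution-dependent version of the star number of Hanneke and Yang [2015]. In the arguments of $Q$ and $\mathfrak s$ we abbreviate $\mathcal F_\phi$ to $\phi$. PL is then taken with respect to the marginal in the first argument.

**Examples**

**Separated clusters** Take $K$ clusters of equal mass, with diameters below $\lambda$ and mutual distances at least $\lambda$. Let $\phi$ be $0$ up to $\lambda$ and $1$ afterwards. Then $\mathcal F_\phi$ consists of the unions of clusters, and $\mathfrak s=K$.

**Clusters with exceptions** Now take $b^2$ such clusters, each made of $b^2$ atoms of equal mass. Raise $\phi$ to $1/b$ on $(0,\lambda]$, so that $b$ clusters may be split, and let $\epsilon=b^{-3}$. The atoms, with $t=b$, give $\mathfrak s=b^4$. The choice $t=1$ gives at most $1/\epsilon=b^3$. The choice $t=N$ gives at most $2b^3+b^2$: a random union splits, on average, half of the clusters that some $P_i$ splits, so there are at most $2b$ such clusters. Intermediate values of $t$ are therefore needed.

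**The square** Let $\mu$ be uniform on $[0,1]^2$ and $\phi(\lambda)=\min(1,C\lambda)$ with $C\ge16$. Disjoint squares of area about $\epsilon$, with $t=1$, give $\mathfrak s=\Omega(1/\epsilon)$.

## 3 Active learning under Probabilistic Lipschitzness

Throughout, $\phi:(0,\infty)\to[0,1]$ is nondecreasing, $0<\epsilon\le1/2$, and $k\ge2$ is an integer. We set
$$J=\lceil\log_2(1/\epsilon)\rceil,\qquad D=\lceil\log_2(k/\epsilon)\rceil+1 .$$
The constants in Theorems 3, 4 and 7 are absolute.

**Upper bounds** Our main result turns a bound on the flip number into a learner with any prescribed number of rounds.

**Theorem 3.** *Let $\mu$ be any marginal on $[0,1]^d$, and let $\phi(\lambda)\to0$ as $\lambda\to0$. Assume one of the following.*

*(a) The ratio $\phi(\lambda)/\lambda$ is nonincreasing, and $k>\mathfrak s(\mu,\,64d^{3/2}J\phi,\,\epsilon)$.*

*(b) For some $0<\delta\le1/2$ and all $A$ with $\mu(A)\ge1-\delta$, we have $k>\mathfrak s(\mu_A,\psi,\epsilon)$, where $\psi(\lambda)=8J\,\phi(16d^{3/2}J\lambda/\delta)$.*

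*Then, for every $r\ge1$, there is an $r$-round learner that makes $O(rD^4k^{1+1/r})$ queries and has expected error $O(rD^3\epsilon)$ on every $l\in\mathcal F_\phi$.*

With $r=\lceil\log_2k\rceil$, the learner makes $O(D^5k)$ queries. Case (a) covers all concave $\phi$, including $\min(1,C\lambda^n)$ for $n\le1$. Case (b) covers every $n$, as well as faster decay. The next result needs no assumption on the space or on the shape of $\phi$, and it deletes no mass.

**Theorem 4.** *Let $\mu$ be any marginal on any separable metric space. Let $\psi=4D\,\phi\log_2^2(2/\phi)$, with $\psi=0$ where $\phi=0$. If $k>\mathfrak s(\mu,\psi,\epsilon)$, then there is a one-round learner that makes $O(D^2k^2)$ queries and has expected error $O(D^3\epsilon)$ on every $l\in\mathcal F_\phi$.*

**Lower bounds** The flip number bounds the label complexity of every learner from below.

**Theorem 5.** *For all $\mu$ and $\mathcal F$, we have $Q(\mu,\mathcal F,\epsilon/5)\ge\mathfrak s(\mu,\mathcal F,\epsilon)/8$.*

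Thus, if *any* adaptive learner reaches error $\epsilon/5$ with $q$ queries under the relaxed PL function, then Theorem 3(a) and Theorem 4 apply with $k=8q+1$. Theorem 3(b) applies if this is possible for each $\mu_A$, even by a learner that knows $A$. The exponents in both theorems are optimal.

**Theorem 6.** *Let $\mu$ be uniform on $[0,1]^2$ and $\phi(\lambda)=\min(1,216\lambda)$. For every fixed $r\ge1$, up to factors polylogarithmic in $1/\epsilon$,*
$$\mathfrak s(\mu,\phi,\epsilon)\asymp Q(\mu,\phi,\epsilon)\asymp\frac1\epsilon\qquad\text{and}\qquad Q_r(\mu,\phi,\epsilon)\asymp\Big(\frac1\epsilon\Big)^{1+1/r}.$$

For comparison, the bound for PLAL with Nearest Neighbor in Urner and Ben-David [2013], which does not use the marginal, is $O(\epsilon^{-7/3})$ for $d=2$ and $n=1$. By Theorem 4, the square is an extreme case. Up to the stated relaxations, no marginal in any metric space separates $Q_1$ from $Q$ by a larger power.

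**A weaker niceness condition** The *heterogeneity* of $l$ at $x$ is
$$h_\lambda(x)=\mu\big(l\ne l(x)\mid B(x,\lambda)\big).$$
PL bounds $\mu(h_\lambda>0)$. Urner and Ben-David [2013] suggest a low noise condition on the heterogeneity instead. We take the simplest condition of this kind, a bound on its mean. For a finite set $\Lambda$ of scales at which $\phi$ is positive, let $\mathcal H_\phi$ be the class of labelings with $\mathbb E_\mu h_\lambda\le\phi(\lambda)$ for all $\lambda\in\Lambda$. Clearly $\mathcal F_\phi\subseteq\mathcal H_\phi$.

**Theorem 7.** *Let $\mu$ be any marginal on any separable metric space. If $k>\mathfrak s(\mu,\mathcal H_{2D|\Lambda|\phi},\epsilon)$, then there is a one-round learner that makes $O(D^3k)$ queries and has expected error $O(D^3\epsilon)$ on every $l\in\mathcal H_\phi$. The same holds for the cuts of weight at most $\alpha>0$ in any weighted graph, if $k$ exceeds the flip number of the cuts of weight at most $2D\alpha$.*

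The two conditions can have very different label complexities. Cut the unit square into $\epsilon^{-2}$ squares of side $\epsilon$. A union of at most $1/\epsilon$ of them has area at most $\epsilon$ and perimeter at most $4$, so its mean heterogeneity is $O(\min(\epsilon,\lambda))$ at every scale. For $\phi(\lambda)=\min(1,C\lambda)$ with $C$ large, learning therefore takes $\Omega(\epsilon^{-2})$ labels under the weaker condition, against about $1/\epsilon$ under PL.

The table summarizes our results, suppressing logarithmic factors and the relaxations of $\phi$.

| Condition | Domain | Rounds | Upper bound | Lower bound |
|---|---|---|---|---|
| PL, as in Theorem 3 | $[0,1]^d$ | $\log\mathfrak s$ | $\mathfrak s$ | $\mathfrak s$, for every marginal |
| PL, as in Theorem 3 | $[0,1]^d$ | $r$ | $\mathfrak s^{1+1/r}$ | $\mathfrak s^{1+1/r}$, on the square |
| PL | any metric space | $1$ | $\mathfrak s^2$ | $\mathfrak s^2$, on the square |
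| Mean heterogeneity | any metric space or graph | $1$ | $\mathfrak s$ | $\mathfrak s$, for every marginal and any number of rounds |

## 4 Discussion

The results identify why interaction helps under PL. A neighborhood is charged in full as soon as it contains any mass of both labels. Exceptional points must therefore share neighborhoods, and finding one of them tells the learner where to look for others. Mean heterogeneity gives no such discount for sharing, and then a well-chosen single batch is nearly as good as any strategy.

One case remains open. If $\phi$ is not concave and no mass may be deleted, or if the metric space is arbitrary, we only place the adaptive label complexity between $\mathfrak s$ and $\mathfrak s^2$. We do not know whether the lower bound is always the right answer. We have also not optimized the logarithmic factors, nor bounded the running time or the amount of unlabeled data needed in place of exact knowledge of $\mu$.

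## A Proofs

*Proof of Theorem 5.* Let $t$ and $P_1,\dots,P_N$ be as in Definition 2. Form $t$ groups of $g=\lfloor N/t\rfloor\ge N/(2t)$ sets each. Independently in each group, mark one set uniformly at random and label it by a fair coin. Label all other points $0$. The resulting labeling is in $\mathcal F$.

Fix a group, and condition on the learner's randomness and on the other groups. Until it hits the marked set, the learner probes the sets of this group in a fixed order, say of length $a\le g$. It hits the marked set with probability $a/g$. The expected number of its probes is at least $\sum_{i<a}(1-i/g)\ge a/2$.

Summing over the groups, a learner with $q\le N/8$ queries hits at most $2q/g\le t/2$ marked sets in expectation. On each marked set that it does not hit, it errs on half the mass in expectation. Its expected error is thus at least $\frac12\cdot\frac t2\cdot\frac\epsilon t>\epsilon/5$. □

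*Proof of Theorem 6.* We begin with the lower bound on $Q_r$, which uses fractal percolation (Mandelbrot [1974]). Let $K=2^H$ and consider the dyadic squares of levels $0,\dots,H$. Retain each square other than the root independently with probability $1/2$, and always retain the root. A square is *alive* if it and all its ancestors are retained. Label the alive leaves by independent fair coins, and all other leaves $0$.

Let $Z_h$ count the alive squares of level $h$. Then $2^{-h}Z_h$ is a martingale with mean $1$ and second moment at most $3/2$. By the Paley–Zygmund inequality and Doob's inequality, the event
$$G=\{Z_H\ge K/2\ \text{ and }\ Z_h\le12\cdot2^h\text{ for all }h\}$$
has probability at least $1/6-1/12=1/12$.

On $G$, the labeling is in $\mathcal F_\phi$. If $2^{-h-1}<\lambda\le2^{-h}$ with $h\le H$, every $\lambda$-boundary point lies in the $3\times3$ block around an alive square of level $h$. These blocks have mass at most $108\cdot2^{-h}\le216\lambda$. If $\lambda\le2^{-H-1}$, every boundary point is within $\lambda$ of the perimeter of an alive leaf. This gives mass at most $12K\cdot8\lambda/K=96\lambda$.

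Consider a deterministic $r$-round learner with at most $bK$ queries, where $b\ge1$. With each answer, we also reveal whether the queried leaf is alive. Call a square *known* if it is the root or contains a queried alive leaf. Let $2^hf_i(h)$ be the expected number of known squares of level $h$ after round $i$.

Conditioning on the history fixes the known squares to be retained, and imposes a decreasing event on the other retention bits. Under a product measure, increasing and decreasing events are nonpositively correlated (Harris [1960]). Hence a square of level $h$ whose deepest known ancestor has level $g$ is alive with conditional probability at most $2^{g-h}$.

Now count the squares of level $h$ that become known in round $i$ and whose deepest previously known ancestor has level $g<h$. Counting queries, their expected number is at most $bK2^{g-H}=b2^g$. Counting squares, it is at most $2^gf_{i-1}(g)\cdot4^{h-g}\cdot2^{g-h}$. Therefore
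$$f_i(h)\le f_{i-1}(h)+\sum_{g<h}\min\{b2^{g-h},\,f_{i-1}(g)\}.$$
Initially only the root is known, so $f_1(h)\le b2^{-h}$. For $i\ge2$, use the first term of the minimum when $g\le h(i-1)/i$, and the second otherwise. Summing two geometric series, we obtain by induction that $f_i(h)\le c_i\,b\,2^{-h/i}$, where $c_i$ depends only on $i$.

Take $b=K^{1/r}/(48c_r)$, which is at least $1$ for large $H$. The learner then finds at most $K/48$ alive leaves in expectation. Given the percolation and the answers, the labels of the other alive leaves are fair coins. So
$$\mathbb E[\text{error}\cdot\mathbf 1_G]\ge\frac1{2K^2}\Big(\frac K{24}-\frac K{48}\Big)=\frac1{96K}.$$
By averaging, this also holds for randomized learners. Choosing the largest $H$ with $1/(96K)>\epsilon$ gives $Q_r=\Omega_r(\epsilon^{-1-1/r})$.

For the upper bounds, suppose that $\phi_l(\lambda)\le C\lambda$ for all $\lambda\ge2^{-H}$, where $C\ge1$. We use PLAL with sample sizes that depend on the level. Starting at the root, query $n=2^{H-h}$ random points in a square of level $h$. If the labels agree, give the square that label. Otherwise, proceed to its four children.

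At most $2C2^h$ squares of level $h$ contain positive mass of both labels, so there are $O(CH2^H)$ queries. Since $p(1-p)^n+(1-p)p^n\le1/n$, each such square contributes expected error at most $4^{-h}2^{h-H}$. The total error is $O(CH2^{-H})$. Hence $O(C^2\epsilon^{-1}\log^2(C/\epsilon))$ queries suffice for error $\epsilon$. By Theorem 5, the flip number obeys the same bound. In particular, it stays of order $1/\epsilon$, up to logarithms, when $\phi$ is relaxed. Theorem 3(a) now gives the upper bound on $Q_r$. The lower bounds on $\mathfrak s$ and $Q$ follow from the last example of Section 2 and Theorem 5. □

The upper bounds use the flip number only through the following lemma.

**Lemma 8.** *Let $k>\mathfrak s(\mu,\mathcal G,\epsilon)$, let $\nu\le\mu$ be a measure, and consider finitely many disjoint sets.*

*(i) If each has $\nu$-mass at least $\epsilon/t$, and every union of at most $t$ of them is in $\mathcal G$, then there are fewer than $\max(k,t)$ sets.*

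*(ii) If each has $\nu$-mass below $\epsilon/k$, and every union of $\nu$-mass at most $2\epsilon$ is in $\mathcal G$, then their total $\nu$-mass is below $2\epsilon$.*

*Proof.* Part (i) restates Definition 2. If (ii) failed, we could greedily merge sets into $k$ disjoint unions with masses in $[\epsilon/k,2\epsilon/k)$. This contradicts (i) with $t=k$. □

A *cluster tree* is a sequence of finite partitions of $\mathcal X$, called levels $0,\dots,J$. Level $0$ is trivial and each level refines the previous one. A node is *impure* if it contains positive mass of both labels. Suppose that the nodes of levels $0,\dots,J-1$ carry nonnegative weights.

For a set $E$ of nodes of one level, $\mathrm{cost}(E)$ is the total weight of their proper ancestors, each counted once. We write $\mathrm{cost}(E\mid F)$ for the weight of those proper ancestors of $E$ that are not proper ancestors of $F$.

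**Lemma 9.** *Let $\mathcal G$ contain $\bigcup E$ whenever $\mathrm{cost}(E)\le2$, and let $k>\mathfrak s(\mu,\mathcal G,\epsilon)$. Then there is an $r$-round learner with $O(rD^3k^{1+1/r})$ queries and the following guarantee. If the impure internal nodes have total weight at most $1$ and the impure leaves have total mass at most $2\epsilon$, its expected error is $O(rD^2\epsilon)$.*

*Proof.* **Reduction to a search problem.** Ignore nodes of mass zero. For every other node $v$, draw a representative from $\mu_v$, and let $y_v$ be its label. We condition on the representatives. Call $v$ a *change* if $y_v$ differs from the label of its parent's representative. Two queries *test* whether $v$ is a change. Almost surely, all proper ancestors of changes are impure. So every set of changes of one level has cost at most $1$.

The learner predicts $y_{\rm root}$ at $x$, flipped once for every discovered change that contains $x$. Outside the undiscovered changes, this prediction equals $y_v$ for the leaf $v\ni x$. The error is thus at most $2\epsilon$ plus the mass of the undiscovered changes.

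Fix a level. By Lemma 8(ii), its changes of mass below $\epsilon/k$ have total mass below $2\epsilon$, and we ignore them. By Lemma 8(i), fewer than $k$ of its nodes have mass at least $\epsilon$ and cost at most $1$, and we test all of these. Every remaining change lies in one of the buckets
$$V_M=\{v:\ \epsilon/M\le\mu(v)<2\epsilon/M\},$$
where $M$ is a power of two with $2\le M<2k$. Over all levels there are at most $JD$ buckets, and we search them in parallel. It suffices to search one bucket with $O(rJk^{1+1/r})$ tests, missing changes of expected mass at most $5r\epsilon$.

**The search.** Let $F$ be the set of changes discovered so far in $V_M$. For a power of two $s\le M$, an *$s$-piece* is a set $P\subseteq V_M$ with
$$|P|=s\qquad\text{and}\qquad\mathrm{cost}(P\mid F)\le s/M .$$
Put $t=M/s$. Each $s$-piece has mass at least $\epsilon/t$, and a union of at most $t$ of them has cost at most $\mathrm{cost}(F)+1\le2$. By Lemma 8(i), a family of disjoint $s$-pieces has fewer than $2k$ members.

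Let $\sigma_i=M^{1-i/r}$. In round $i$, take a maximal family of disjoint $s$-pieces for each power of two $s\le\sigma_{i-1}$, and let $U_i$ be the union of all these pieces. Then $|U_i|\le4k\sigma_{i-1}$. If $i<r$, test $\lceil J|U_i|/\sigma_i\rceil$ independent uniform elements of $U_i$. If $i=r$, test all of $U_r$. Each round makes $O(JkM^{1/r})=O(Jk^{1+1/r})$ tests.

**The missed changes.** Let $C_0$ be the set of changes in $V_M$, and put $C_i=C_{i-1}\cap U_i$. All of $C_r$ is discovered. It remains to show that each $C_{i-1}\setminus U_i$ has expected mass at most $5\epsilon$.

In the first round, any $M$ changes form an $M$-piece. By maximality, $|C_0\setminus U_1|<M$, so this set has mass below $2\epsilon$.

Now let $i\ge2$, and let $F$ be as at the start of round $i$. The *branch* of $v\in V_M$ is the highest node on the path from the root to $v$, inclusive, that is not a proper ancestor of $F$. Call a node *crowded* if it contains more than $\sigma_{i-1}$ members of $C_{i-1}$. As $\sigma_{i-1}\ge1$, crowded nodes lie strictly above the level of $V_M$.

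The set $C_{i-1}\subseteq U_{i-1}$ is determined before the draws of round $i-1$. Fix $v\in C_{i-1}$ and consider its lowest crowded ancestor, if there is one. With probability at least $1-e^{-J}$, round $i-1$ discovers a change inside this ancestor. In that case the branch of $v$ lies strictly below it and is not crowded. So the members of $C_{i-1}$ with a crowded branch have expected mass at most $e^{-J}\le\epsilon$.

Finally, consider a branch that is not crowded and contains $n\ge1$ members of $C_{i-1}\setminus U_i$. Choose $s$ of them, where $s$ is the largest power of two with $s\le n$. They are disjoint from $U_i$ and $s\le\sigma_{i-1}$, so by maximality they do not form an $s$-piece. Their cost given $F$ therefore exceeds $s/M>n/(2M)$. For different branches, these costs are the weights of disjoint sets of impure nodes, so they sum to at most $1$. Hence the numbers $n$ sum to at most $2M$, and the corresponding mass is at most $4\epsilon$. □

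From here on, let $\lambda_j=\sup\{\lambda:\phi(\lambda)\le2^{-j}\}\in[0,\infty]$ for $j\ge1$. Since balls are open, $\phi_l$ is left-continuous. Thus $\phi_l(\lambda_j)\le2^{-j}$ for all $l\in\mathcal F_\phi$, where $B(x,0)=\emptyset$ and $B(x,\infty)=\mathcal X$.

*Proof of Theorem 3.* We build a cluster tree whose cells have small boundaries, in the sense of Christ [1990]. Let $\nu$ be a probability measure, to be specified. Cut each node $v$ of level $j<J$ by a grid of half-open cubes of side $a=\lambda_{j+1}/\sqrt d>0$, leaving it uncut if $a=\infty$. Let $\mathrm{wall}_v(\lambda)$ be the set of points of $v$ at distance less than $\lambda$ from a hyperplane of this grid. We choose the offset of the grid, separately for each $v$, so that
$$\nu(\mathrm{wall}_v(\lambda))\le8d^{3/2}\,\nu(v)\,\lambda/\lambda_{j+1}\qquad\text{for all }\lambda>0.\tag{1}$$

To see that this is possible, assume $\nu(v)>0$ and project $\nu|_v$ to one coordinate modulo $a$. By the Hardy–Littlewood inequality, the maximal function of the projection exceeds $u$ on a set of length at most $3\nu(v)/u$. With $u=4\nu(v)/a$, we find an offset whose $\lambda$-neighborhood has mass at most $8\nu(v)\lambda/a$ for all $\lambda$. Summing over the coordinates gives (1).

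We will apply Lemma 9 to a marginal $\mu'\le2\mu$, with weights $2^j\mu'(v)/(2J)$ on level $j$. Let $l\in\mathcal F_\phi$. For $j\ge1$, any two points in a node of level $j$ are at distance less than $\lambda_j$. An impure node therefore consists of $\lambda_j$-boundary points, and the impure nodes of level $j$ have $\mu'$-mass at most $2^{1-j}$. This bound is trivial for $j=0$. So $l$ satisfies both conditions of Lemma 9.

It remains to check that $\bigcup E$ satisfies the relaxed PL condition whenever $\mathrm{cost}(E)\le2$. Let $O$ be the set of proper ancestors of $E$, and let $j(v)$ denote the level of $v$. The bound on the cost says that
$$\sum_{v\in O}2^{j(v)+1}\mu'(v)\le8J.\tag{2}$$
Let $x$ be a $\lambda$-boundary point of $\bigcup E$, and let $v$ be the deepest node that contains $B(x,\lambda)$. Then $v\in O$, and the ball meets two children of $v$, so $x\in\mathrm{wall}_v(\lambda)$. Hence, with respect to $\mu'$,
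$$\phi_{\bigcup E}(\lambda)\le\sum_{v\in O}\mu'(\mathrm{wall}_v(\lambda)).\tag{3}$$

In case (a), take $\nu=\mu'=\mu$. We have $\phi(\lambda)>2^{-j}$ for $\lambda>\lambda_j$, and $\phi(\lambda)/\lambda$ is nonincreasing. Together these give $\min(1,\lambda/\lambda_j)\le2^j\phi(\lambda)$ for all $\lambda$. By (1) and (2), the sum in (3) is at most $64d^{3/2}J\phi(\lambda)$. Lemma 9 completes this case.

In case (b), let $L=16d^{3/2}J/\delta$. Given a set $W$ of positive mass, take $\nu=(\mu+\mu_W)/2$. Let $A$ be the complement of the union of all sets $\mathrm{wall}_v(\lambda_{j(v)+1}/L)$. By (1), $\nu(A)\ge1-\delta/2$. Thus $\mu(A)\ge1-\delta$ and $\mu(W\setminus A)\le\mu(W)/2$.

Take $\mu'=\mu_A$. The term of $v$ in (3) vanishes unless $L\lambda>\lambda_{j(v)+1}$, and in that case $2^{j(v)+1}\phi(L\lambda)>1$. By (2), the sum in (3) is at most $8J\phi(L\lambda)=\psi(\lambda)$. So Lemma 9 provides a learner for $\mu_A$.

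Start with $W=\mathcal X$, and repeat with $W\setminus A$ in place of $W$. After at most $J$ repetitions, the uncovered mass is at most $\epsilon$. Run the resulting learners in parallel, and label each point by the first learner whose set $A$ contains it. The bounds of Lemma 9 grow by a factor $O(J)$. □

Theorems 4 and 7 follow from a common lemma. A *neighborhood* is a nonzero measure $e$ on $\mathcal X$. It *meets* $A$ if $e(A)>0$, it *lies in* $A$ if it does not meet the complement of $A$, and $A$ *splits* it if it meets both. Given a measure $\omega$ on a measurable family of neighborhoods, define
$$c(A)=\omega\{e:A\text{ splits }e\},\qquad c_B(A)=\omega\{e:e\text{ lies in }B\text{ and }A\text{ splits }e\}.$$

**Lemma 10.** *Let $k>\mathfrak s(\mu,\{c\le2D\},\epsilon)$. Then there is a one-round learner with $O(D^2k^2)$ queries and expected error $O(D^3\epsilon)$ on every $l$ with $c(l)\le1$. If every neighborhood is supported on at most two points, then $O(D^3k)$ queries suffice.*

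*Proof.* We combine recursive decomposition, as in Kannan et al. [2004], with uncrossing, as in Svitkina and Tardos [2004].

**Uncrossing.** We have
$$c_B(A\setminus A')+c_B(A'\setminus A)\le c_B(A)+c_B(A').$$
Indeed, a neighborhood that is split by one set on the left is split by $A$ or $A'$, and one that is split by both is split by $A$ and $A'$. So we can remove $A\cap A'$ from one of the two sets without increasing its value of $c_B$. Doing this for all pairs makes a finite family of sets of finite cost disjoint. Its union is preserved, and no member grows in size or in $c_B$.

**A decomposition.** Fix a set $W$, and put $\nu=\mu|_W$, $\beta=\mu(W)$ and $\eta=8D\epsilon$. We build a tree with root $\mathcal X$ and levels $0,\dots,D$. The nodes of each level are disjoint but need not cover $\mathcal X$.

Suppose that level $i<D$ has been built. For a node $B$ of this level and a labeling $f$, let $B^f$ be whichever of $B\cap f$ and $B\setminus f$ has smaller $\nu$-mass, taking the first in a tie. Choose labelings $f_1,\dots,f_T$ with $c(f_u)\le1$ one after the other, so that each set $\bigcup_BB^{f_u}$ adds $\nu$-mass more than $\eta$ to the union of the earlier ones. Continue as long as possible. Then $T\le\beta/\eta$.

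The children of $B$ are obtained by uncrossing $B^{f_1},\dots,B^{f_T}$. The *core* $K_B$ is the part of $B$ outside its children. The *charge* of a child $A$ is $c_B(A)$. The tree has four properties.

1. Nodes of level $i$ have $\nu$-mass at most $2^{-i}$. On level $D$, this is below $\epsilon/k$.
2. Each charge is at most $1$. The charges of one level sum to at most $\sum_u\sum_Bc_B(f_u)\le\beta/\eta$, since no neighborhood lies in two disjoint nodes.
3. If $c(l)\le1$, then $\sum_B\nu(K_B\cap B^l)\le\eta$ on each level $i<D$. Otherwise $l$ could have been chosen next.
4. If a union of nodes splits $e$, then $e$ is counted in the charge of one of these nodes or of one of their ancestors. To see this, note that one of the nodes splits $e$. On the path from the root to that node, the first node in which $e$ does not lie counts $e$ in its charge.

We now select *kept* nodes, all of $\nu$-mass at least $\epsilon/k$, so that on each level $i\ge1$
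$$\text{the nodes that are not kept have total $\nu$-mass at most }\ 2\epsilon+\frac{\beta}{4D}.\tag{4}$$

**Selection in general.** List the nodes other than the root in depth-first preorder. Cut the list into consecutive blocks, closing a block as soon as its charge reaches $D$. By property 2, each block has charge below $D+1$, and there are at most $1+\beta/\eta$ blocks. An ancestor of a node of a block is either in the block or an ancestor of its first node. By property 4, every union of nodes of one block therefore has $c\le2D$.

Fix a level. Keep a node if its mass is at least $\epsilon/k$ and the nodes of this level in its block have total mass at least $\epsilon$. By Lemma 8(i) with $t=1$, fewer than $k$ blocks qualify. By Lemma 8(i) with $t=k$, each of them contributes fewer than $k$ nodes. So we keep fewer than $k^2$ nodes. By Lemma 8(ii), the nodes that are not kept have mass below $2\epsilon$ in each block. As $2\epsilon(1+\beta/\eta)=2\epsilon+\beta/(4D)$, this gives (4).

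**Selection for two-point neighborhoods.** Fix a level. By properties 2 and 4, each node has $c(B)\le D$. At most two nodes of the level split any given neighborhood, so
$$\sum_Bc(B)\le2D\beta/\eta=\beta/(4\epsilon).$$
Discard the nodes with $c(B)>D\nu(B)/\epsilon$. Their total mass is at most $\beta/(4D)$. Every union of remaining nodes of mass at most $2\epsilon$ has $c\le2D$. Keep the remaining nodes of mass at least $\epsilon/k$. Then Lemma 8(ii) gives (4).

By Lemma 8(i), fewer than $k$ kept nodes have mass at least $\epsilon$. Likewise, for each power of two $2\le t<2k$, fewer than $2k$ kept nodes have mass in $[\epsilon/t,2\epsilon/t)$. So we keep at most $2kD$ nodes.

**The learner.** Keep the root as well. For every kept node $B$ with $\nu(K_B)>0$, query a random point of $K_B\cap W$ and give its label to all of $K_B\cap W$. The labeling $l$ is constant on $K_B\setminus B^l$, so the expected error on this set is at most $2\nu(K_B\cap B^l)$. By property 3, the total is at most $2D\eta=16D^2\epsilon$.

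No node of level $D$ is kept, by property 1. Every point of $W$ that is still unlabeled thus lies in a node that is not kept. By (4), these points form a set $W'$ of mass at most $2D\epsilon+\beta/4$.

Start with $W=\mathcal X$ and perform $D$ such phases, replacing $W$ by $W'$ each time. The mass left at the end is at most $4^{-D}+3D\epsilon$, and we label it arbitrarily. The total error is $O(D^3\epsilon)$. The number of queries is at most $D(1+Dk^2)$, or $D(1+2kD^2)$ in the two-point case. The sets $W$ and the trees do not depend on any answer, so all queries can be made in one round. □

*Proof of Theorem 4.* A labeling splits the neighborhood $\delta_x+\mu|_{B(x,\lambda)}$ exactly when $x$ is a $\lambda$-boundary point. Hence
$$c(l)=\sum_{j\ge1}\frac{2^j}{j(j+1)}\,\phi_l(\lambda_j)$$
has the form required by Lemma 10, and $c\le1$ on $\mathcal F_\phi$.

Conversely, let $c(l)\le2D$. If $j\ge1$ and $\phi(\lambda)\le2^{-j}$, then
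$$\phi_l(\lambda)\le\phi_l(\lambda_j)\le2Dj(j+1)2^{-j}.$$
Taking the largest such $j$, or letting $j\to\infty$ if $\phi(\lambda)=0$, gives $\phi_l(\lambda)\le\psi(\lambda)$. If $\phi(\lambda)>1/2$, then $\psi(\lambda)\ge1$ and there is nothing to check. Thus $\{c\le2D\}\subseteq\mathcal F_\psi$, and Lemma 10 applies. □

*Proof of Theorem 7.* The mean heterogeneity $\mathbb E_\mu h_\lambda$ is the probability that $l$ splits $\delta_x+\delta_{x'}$, where $x\sim\mu$ and $x'\sim\mu_{B(x,\lambda)}$. Put
$$c(l)=\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}\frac{\mathbb E_\mu h_\lambda}{\phi(\lambda)} .$$
Then $\mathcal H_\phi\subseteq\{c\le1\}$ and $\{c\le2D\}\subseteq\mathcal H_{2D|\Lambda|\phi}$, so the two-point case of Lemma 10 applies. For a weighted graph, take the edges as neighborhoods and let $c$ be the weight of the cut divided by $\alpha$. □
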